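# Periodic Chains at Fixed Utilization – Polynomial Lower Bounds on Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A message in a time-triggered network is a strictly periodic chain of non-preemptive tasks on dedicated resources. Its degeneracy is its latency in periods, rounded up, minus one. Grus, Hanen and Hanzálek proved degeneracy guarantees for two resources and for certain instances with a bottleneck resource. We study what can be guaranteed beyond these cases when capacity is left unused.

Let chains have at most $n$ tasks, let the utilization be at most a constant $U\in(0,1]$, and put $k=\lfloor 1/U\rfloor$. We construct single-period instances on a line in which the work of each chain fits in one period, but every schedule has average degeneracy $\Omega(n^{1/k})$. On acyclic single-period instances with equal processing times along each chain, it is NP-hard to distinguish degeneracy zero from average degeneracy $\Omega(n^{1/k})$. A deterministic algorithm for single-period instances matches both bounds up to a factor depending only on $U$, provided that $U\notin\{1/2,1/3,\dots\}$. With two harmonic periods, the lower bound and the hardness gap on acyclic instances become $\Omega(n)$ for every $U>0$.

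**Highlights**

- Worst-case degeneracy is polynomial in the route length at every fixed utilization
- With one period, the exponent is $1/\lfloor 1/U\rfloor$ for $U\notin\{1/2,1/3,\dots\}$
- In that setting, the best polynomial-time ratio has the same order unless P = NP

## 1. Introduction

### 1.1. Motivation

A controller that receives a message several sampling periods late acts on old data. When a scheduler cannot avoid such delays, a natural remedy is to provide more bandwidth. The experiments in [1] support this remedy: the degeneracy found by local search falls sharply when the utilization drops from 100% to 90%.

The guarantees proved in [1] rely on structure instead. With harmonic periods and processing times, feasible two-task chains on two resources can be scheduled with degeneracy at most one. On a line of two resources with one period, degeneracy zero is attainable when the work of each chain fits in the period. Longer chains are covered if the instance is acyclic, all chains share a bottleneck resource, and processing times are equal along each chain. A schedule of the bottleneck then extends to an offset schedule with

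$$D_{\max}\le \eta\,\frac{p^{\max}}{p^{\min}}\,\bigl(D_{\max}(opt)+1\bigr),$$

where $\eta$ compares the lengths of alternative paths (see Section 2.2).

One may hope that enough spare capacity gives a constant or logarithmic guarantee for all instances. We show that it does not, and we identify what spare capacity does achieve.

### 1.2. Related Work

In [2], the authors proved that minimizing total degeneracy is strongly NP-hard, even with unit tasks and one period. Feasibility on a single resource is strongly NP-complete with harmonic periods, and polynomial when periods and processing times form one harmonic set [3]. The polynomial case was recently extended in [4]. In our instances, feasibility is trivial, and the difficulty lies entirely in the latency.

Performance measures of periodic job shops were studied in [5]. In [6], graph coloring was used to show that the minimum period of messages routed without buffering is hard to approximate. Our model allows unlimited waiting between tasks.

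For unit-length packets on simple paths, schedules of length $O(\text{congestion}+\text{dilation})$ were obtained in [7]. In [8], the authors showed that constant spare capacity gives each recurrent session a delay of $O(\text{route length}+1/\text{rate})$. Our results show that no such theorem holds for strictly periodic messages of different lengths.

The closest lower bounds concern the makespan. Feige and Scheideler [9] constructed acyclic job shops whose optimum exceeds both the largest load and the longest job by an almost logarithmic factor. Mastrolilli and Svensson [10] extended this to flow shops, and derived inapproximability results for acyclic job shops from graph coloring. Asymptotically tight approximability bounds for the flow-shop makespan are given in the recent preprint [11]. From [9, 10] we take the idea of jobs with very different "frequencies", which cannot share time efficiently, and its use in a coloring reduction.

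However, these makespan gaps are at most polylogarithmic [12], so they do not yield polynomial degeneracy. Our constructions use only $k+1$ frequencies and keep renewing the coarser ones along the route. Equal processing times at a prescribed utilization require an additional sampling argument.

Our algorithm uses delays and frames, as in [7, 12]. It selects the delays by the iterated rounding of [13, 14].

### 1.3. Outline and Contributions

Section 2 describes the model. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 lists what remains open. For a fixed utilization bound $U$ and $k=\lfloor1/U\rfloor$, our contributions are:

- Single-period instances on a line, with power-of-two data, that force average degeneracy $\Omega(n^{1/k})$ (Theorem 1)
- An NP-hard gap between zero and $\Omega(n^{1/k})$ on acyclic single-period instances with equal processing times, and between zero and $\Omega(n)$ with two periods (Theorem 2)
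- An $O(n^{1/k})$ guarantee for all single-period instances, provided that $U\notin\{1/2,1/3,\dots\}$ (Theorem 3)

## 2. Periodic Scheduling with Dedicated Resources

### 2.1. Problem Description

We use the model of [1].

**Definition 1 (Instance).** There are $M$ resources and $\mu$ chains. Chain $c$ has an integer period $T^c$ and at most $n$ tasks. Its $i$-th task has a positive integer processing time $p_i^c$ and a prescribed resource. We write $P^c=\sum_i p_i^c$. Periods are harmonic: of any two, one divides the other. The utilization of a resource is the sum of $p_i^c/T^c$ over its tasks, and the utilization of the instance is the largest such sum.

**Definition 2 (Feasible schedule).** A schedule gives each task an integer start time $t_i^c$, after which the task repeats every $T^c$ time units. It is feasible if $t_{i+1}^c\ge t_i^c+p_i^c$ for consecutive tasks and no two occurrences overlap on a resource.

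**Definition 3 (Objectives).** The latency $S^c$ is the time from the start of the first task of $c$ to the end of its last task. The degeneracy of $c$ is $D^c=\lceil S^c/T^c\rceil-1$. We put $D_{\max}=\max_cD^c$ and $D_{sum}=\sum_cD^c$, and call $D_{sum}/\mu$ the average degeneracy. An algorithm has *ratio* $\alpha$ if its schedules satisfy $D_{\max}\le\alpha\,(D_{\max}(opt)+1)$.

### 2.2. Special Properties

The support graph has the resources as nodes, with a directed edge whenever a chain passes directly from one resource to another. The smallest and largest processing times are $p^{\min}$ and $p^{\max}$.

- **Light:** $P^c\le T^c$ for all $c$, so each chain alone could have degeneracy zero.
- **Line:** every chain uses resources $1,\dots,M$ in this order. This is a case of scattering in the sense of [1], and every resource is a bottleneck.
- **Equal processing times:** $p_i^c$ depends only on $c$.
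- **Acyclic:** the support graph has no directed cycle. Then $\eta$ is the largest ratio between the numbers of nodes of two directed paths with the same ends.

### 2.3. Structural Properties

Let $T$ be the least period. The *phase* of an instant is its image on the circle $\mathbb R/T\mathbb Z$. All occurrences of a task of length at most $T$ project to the same half-open arc, called the *arc* of the task. We write $|X|$ for the measure of a subset $X$ of the circle.

**Lemma 1.** *In a feasible schedule, two tasks on the same resource have disjoint arcs if one of them has period $T$. Conversely, pairwise disjoint arcs on each resource imply the resource constraints.*

*Proof.* From its start onward, a task of period $T$ runs at every instant whose phase lies in its arc. If the two arcs meet, it therefore collides with a sufficiently late occurrence of the other task. Conversely, a collision gives a common phase. ∎

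Start times that satisfy the resource constraints can be shifted by multiples of the periods until every wait between consecutive tasks lies in $[0,T^c)$. This is the postponing procedure of [1]. It gives a feasible schedule with

$$D^c+1\le\lceil P^c/T^c\rceil+n-1. \tag{1}$$

In our constructions, resources are grouped into *rounds*, which chains traverse in order. The *sojourn* $\Delta^c(r)$ is the time from the start of the first task of $c$ in round $r$ to the end of its last task there. It is zero if $c$ has no task in the round. The precedence constraints give

$$\sum_r\Delta^c(r)\le S^c\le (D^c+1)\,T^c. \tag{2}$$

We describe instances with rational data, to be multiplied by a common denominator. This is harmless, because our lower bounds also hold for real start times.

## 3. Complexity Analysis

Both constructions use $k+1$ levels of tasks with very different lengths. Each level occupies more than a fraction $1/(k+1)$ of the circle, so two levels must overlap in phase. The finer one is then delayed on the time scale of the coarser one.

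### 3.1. Scattering on a Line with a Single Period

**Theorem 1.** *Let $k\ge1$ be an integer and $1/(k+1)<U\le1$. Let $Z\ge k+1$ be a power of two with $2/Z\le U-1/(k+1)$. For every $n\ge k+1$, there is an instance on a line of $n$ resources with a single period $T$ such that:*

1. *the period and all processing times are powers of two;*
2. *the utilization is at most $U$, and $P^c\le 2T/Z\le T$ for every chain;*
3. *every feasible schedule satisfies*

$$\frac{D_{sum}}{\mu}+1\ \ge\ \frac{n^{1/k}}{128\,Z^3}.$$

*Proof.* We build the instance, bound the total sojourn in one round, and sum over the rounds.

Put $T=Z$ and $a=\lfloor Z/(k+1)\rfloor+1$. Then

$$Z+1\le(k+1)a\le2Z,\qquad (a+1)/Z\le U.$$

Let $R\ge1$ be the largest power of two with $(k+1)R^k\le n$. Since $(k+1)^{1/k}\le2$, we have $R\ge n^{1/k}/4$. Split the first $(k+1)R^k$ resources into $R^k$ consecutive rounds, and name the resources of round $r$ as $(r,0),\dots,(r,k)$.

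For each level $j\in\{0,\dots,k\}$, split the rounds into $R^{k-j}$ blocks of $R^j$ consecutive rounds. For each block, create $aR^j$ chains. Each of them has a *long* task of length $R^{-j}$ on resource $(r,j)$ for every round $r$ of its block. Hence

$$\mu=(k+1)aR^k\le2ZR^k.$$

All other tasks have length $\iota$, a power of two with $\iota\max(\mu,n)\le1$. Each resource carries at most $a+1$ units of work, and each chain at most $2$. After dividing all data by $\iota$, we obtain claims 1 and 2.

Fix a feasible schedule and a round $r$, and put $\delta=1/(8Z)$. Remove a fraction $\delta$ from each end of the arc of every long task on $(r,j)$. Let $C_j$ be the union of what remains. By Lemma 1, $|C_j|=a(1-2\delta)$, so

$$\sum_{j=0}^k|C_j|\ \ge\ (k+1)a-4Z\delta\ \ge\ Z+\tfrac12.$$

The circle has length $Z$, and therefore

$$\sum_{j=1}^k\bigl|C_j\cap(C_0\cup\dots\cup C_{j-1})\bigr|\ \ge\ \tfrac12. \tag{3}$$

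Call a chain of level $j$ *blocked* if it has a long task in round $r$ whose arc meets $C_i$ for some $i<j$. By (3), these long tasks have total length at least $1/2$.

Let $c$ be blocked, and let $y$ be a point of such an intersection. Then $y$ lies in the arc of a long task $J$ on $(r,i)$, at distance at least $\delta R^{-i}$ from both ends. Chain $c$ also has a task on $(r,i)$, and its arc avoids that of $J$. So $c$ runs in this round at two phases at distance at least $\delta R^{-i}$, which gives

$$\Delta^c(r)\ \ge\ \delta R^{-i}\ \ge\ \delta R\cdot R^{-j}.$$

Summing over the blocked chains, we get $\sum_c\Delta^c(r)\ge\delta R/2=R/(16Z)$. Finally, by (2),

$$\frac{D_{sum}}\mu+1\ \ge\ \frac{1}{\mu Z}\cdot\frac{R^{k+1}}{16Z}\ \ge\ \frac R{32Z^3}\ \ge\ \frac{n^{1/k}}{128Z^3}.\qquad ∎$$

Thus the constant bounds for two resources do not extend to long lines, even with one period, harmonic data and an arbitrarily small fixed utilization.

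### 3.2. Acyclic Instances with Equal Processing Times

Theorem 1 lets the processing times vary along a chain. It also leaves open whether a good schedule can be found when one exists. The next theorem addresses both points.

**Theorem 2.** *Fix one of the following settings:*

- *(a) one period, an integer $k\ge1$, and $1/(k+1)<U\le1$;*
- *(b) two harmonic periods, $k=1$, and any $0<U\le1$.*

*There are constants $\gamma>0$ and $n_0$ such that, for every fixed $n\ge n_0$, it is NP-hard to distinguish between two cases:*

- *(i) some feasible schedule has $D_{\max}=0$;*
- *(ii) every feasible schedule has $D_{sum}/\mu\ge\gamma\,n^{1/k}$.*

*This holds for feasible, light, acyclic instances with utilization at most $U$, at most $n$ tasks per chain, equal processing times, $\eta=1$ and $p^{\max}/p^{\min}=\Theta(n)$. Such instances satisfying (ii) exist for every $n\ge n_0$.*

We use the following result from [15]. There is a constant $\psi>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from *bad* 5-regular graphs. Here a graph is bad if every 3-coloring leaves at least a fraction $\psi$ of its edges monochromatic. We may assume $\psi\le1/5$, so that $K_6$ is bad.

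In the reduction, a vertex is represented by long tasks called walls, and the phase of a wall encodes a color. The chains of an edge can all be fast only if the two walls start at a distance roughly between 1 and 2.

With equal processing times, the fine chains cannot all cross a coarse resource without raising its utilization. We therefore send only a small sample of them, and run through all possible samples.

#### 3.2.1. Construction

**Constants.** Choose integers $b\ge a\ge9/\psi$ such that

$$T=b+ka-1\qquad\text{satisfies}\qquad(a+1)/T\le U.$$

In setting (a), take $b=a$ with $a$ large. In setting (b), fix $a$ and take $b$ large. Choose $\varepsilon>0$, with $1/\varepsilon$ an integer, such that

$$ka\,\bigl(3+4a(k+1)\bigr)\,\varepsilon\le\psi/3. \tag{4}$$

Put

$$h=2T/\varepsilon^2,\qquad q=5kah,\qquad Q=2Tq/\varepsilon.$$

Let $\Omega$ be the set of all pairs $(A,B)$ of subsets of $\{1,\dots,Q\}$ with $|A|=q$ and $|B|=h$. Put $H=(k+6)|\Omega|$. None of these quantities depends on $n$ or on the graph.

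For $n\ge H^k$, let $R$ be the largest multiple of $H$ with $R^k\le n$. Then $R\ge n^{1/k}/2$. Define

$$s_j=\frac{\varepsilon}{qR^j}\qquad(0\le j\le k).$$

**Stations and packs.** Let $G=(V,E)$ be a 5-regular graph with its edges oriented arbitrarily. Each vertex is a *station* of level 0. Each pair $(e,j)$ with $e\in E$ and $1\le j\le k$ is a station of level $j$. Greedily give the vertices *ranks* in $\{1,\dots,6\}$ so that adjacent vertices have different ranks. Station $(e,j)$ has rank $6+j$.

Station $(e,j)$ is the *home* of $a$ *packs* of level $j$. The $ka$ packs of an edge $e=(v,w)$ also *visit* stations of lower level:

- Among the packs of level 1, one visits only $v$, two visit only $w$, and the other $a-3$ visit both.
- A pack of level $j\ge2$ visits $v$, $w$ and $(e,1),\dots,(e,j-1)$.

A pack visits at most $k+1$ stations, and a station is visited by at most $5ka$ packs. The home and the visited stations of a pack have distinct ranks.

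**Resources.** There are $R^k/H$ consecutive rounds. A round consists of one *step* for each $(A,B)\in\Omega$, and a step consists of $k+6$ consecutive *layers*. This gives $R^k$ layers in total. In every step, each station has one resource, its *copy*, placed in the layer given by its rank.

**Chains.** Each copy of a vertex carries a one-task chain of length $b$, called its *wall*. Walls have period $T$ in setting (a) and $bT$ in setting (b). All other chains have period $T$.

For a pack of level $j$, split the layers into $R^{k-j}$ blocks of $R^j$ consecutive layers. Each block consists of whole rounds. For each block, create $Q$ *groups*, numbered $1,\dots,Q$, of $(1/\varepsilon-1)R^j$ chains each. Every such chain has one task of length $s_j$ in every layer of its block. In step $(A,B)$, a chain of group $g$ uses:

- the copy of its home, if $g\in A$;
- the copies of all stations that its pack visits, if $g\in B$;
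- a new private resource in every remaining layer of the step.

**Parameters of the instance.** A pack puts $q(1/\varepsilon-1)R^js_j=1-\varepsilon$ units of work on each copy of its home. It puts at most $h/q=1/(5ka)$ units on each copy of a visited station.

So a copy of $(e,j)$ carries at most $a+1$ units, and a copy of a vertex carries its wall and at most one more unit. A wall contributes utilization $a/T$ in setting (a) and $1/T$ in setting (b). The utilization is thus at most $(a+1)/T\le U$.

The tasks of any resource have total length at most $b+1\le T$. Placing them side by side and postponing as in Section 2.3 gives a feasible schedule.

Every chain has at most $R^k\le n$ tasks, and its work is $b$ or $\varepsilon/q$. Every edge of the support graph goes from one layer to the next, so the graph is acyclic with $\eta=1$. Finally, $p^{\max}/p^{\min}=b/s_k=\Theta(n)$, and the construction takes time polynomial in $n$ and $|V|$.

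#### 3.2.2. Building a Schedule from a Coloring

**Lemma 2.** *If $G$ is 3-colorable, then some feasible schedule has $D_{\max}=0$.*

*Proof.* We give each pack a unit interval and then pipeline its chains inside it.

Let $\chi:V\to\{0,1,2\}$ be a proper coloring. Run every wall of $v$ in $W_v=[\chi(v),\chi(v)+b)$. Split $[0,T)$ into unit *cells*. The first $b+a-1$ cells form zone 1, and the rest form zones $2,\dots,k$ of $a$ cells each.

For each edge $e=(v,w)$, we give its packs distinct cells, using zone $j$ for level $j$. For $j\ge2$ the assignment is arbitrary. For level 1:

- the $a-3$ packs visiting both ends take the cells of $[b+2,b+a-1)$;
- the two packs visiting only $w$ take the two cells of $[0,b+2)\setminus W_w$;
- the pack visiting only $v$ takes a cell of $W_w\setminus W_v$, which exists because $\chi(v)\ne\chi(w)$.

The cell of a pack is then disjoint from the walls of the vertices that it visits.

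Divide each cell of zone $j$ into $R^j/\varepsilon$ *slots* of length $qs_j$. Number from zero the slots of a cell, the chains of a group, and the layers of a block. Assign the task of chain $x$ in layer $y$ to slot $x+y$ of its pack's cell. This slot exists because $x+y<R^j/\varepsilon$. Consecutive tasks use consecutive slots, so the precedence constraints hold.

On any resource, each group puts at most one task in a slot. On a copy of $(e,i)$, different packs use different cells, so a slot receives at most $q$ tasks. On a copy of a vertex, a cell is used by at most five packs, so a slot receives at most $5h\le q$ tasks. All tasks assigned to slots of zone $j$ have length $s_j$, so they fit side by side.

By Lemma 1, the schedule is feasible. Every chain runs within $[0,T)$ and has degeneracy zero. ∎

#### 3.2.3. Recovering a Coloring from a Schedule

Fix a feasible schedule and a round, and write $\Delta^c$ for the sojourn in this round. For a pack $\Pi$ of level $j$, we consider only its chains whose block contains the round. The *mass* of a set of these chains is their number times $s_j$.

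Put $\ell_j=\varepsilon s_{j-1}=\varepsilon Rs_j$. Since $1/\ell_j$ is an integer, the circle splits into *sectors* of length $\ell_j$. A chain of $\Pi$ is *fast* if $\Delta^c\le\ell_j$. Its sector is the one containing the phase at which it starts the round. All its arcs in the round lie in the *double sector* formed by this sector and the next one.

The mass $\beta(\Pi)$ of the chains that are not fast satisfies

$$\beta(\Pi)\le\frac1{\varepsilon R}\sum_{c\in\Pi}\Delta^c. \tag{5}$$

In step $(A,B)$, a fast chain of $\Pi$ is *escorted* if some fast chain of $\Pi$ from a group in $B$ has the same sector. The latter chain is its *escort*, and the two may coincide. Let $\nu(\Pi)$ be the mass of the chains from groups in $A$ that are not escorted, including those that are not fast.

The next lemma shows that a typical sample represents its pack, however the schedule arranges the groups.

**Lemma 3.** *The average of $\nu(\Pi)$ over the steps of the round is at most $\beta(\Pi)+2\varepsilon$.*

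*Proof.* Choose $(A,B)\in\Omega$ uniformly, so that $A$ and $B$ are independent. Chains that are not fast contribute at most $\beta(\Pi)$.

Call a sector *sparse* if its fast chains come from at most $q$ groups. In some step of the round, all those groups use the home copy together. Their arcs on that copy are disjoint, and those of the sector's fast chains lie in one double sector. These chains therefore have mass at most $2\ell_j$.

Hence the fast chains of all sparse sectors have mass at most $2T$. Each group belongs to $A$ with probability $q/Q$, so their expected contribution is at most $2Tq/Q=\varepsilon$.

For any other sector, $B$ misses all groups with a fast chain there with probability at most

$$(1-q/Q)^h\le \exp(-1/\varepsilon)\le\varepsilon.$$

The groups in $A$ have total mass less than 1. By independence, these sectors contribute at most $\varepsilon$ in expectation. ∎

**Lemma 4.** *If $G$ is bad, then in every step*

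$$\psi|E|\ \le\ \frac{3|E|}T+\sum_\Pi\Bigl(\nu(\Pi)+\varepsilon+4a(k+1)\varepsilon\Bigr).$$

*Proof.* We first show that the packs of an edge occupy almost disjoint sets of phases. This restricts the distance between its two walls, and we round the wall phases to colors. All copies below belong to the given step.

The *own* tasks of a copy are its wall, or the tasks of the packs whose home it is. Let $X_\Pi$ be the union of the arcs of $\Pi$ on its home copy, so $|X_\Pi|=1-\varepsilon$. Obtain $X'_\Pi$ from $X_\Pi$ by deleting the arcs of the own tasks of all copies that $\Pi$ visits.

Let $\Pi$ have level $j$. Suppose a point $y$ lies both in the home arc of an escorted chain and in the arc of an own task $J$ of a visited copy. The escort has a task on that copy. Its arc avoids that of $J$ by Lemma 1, and lies in the same double sector as $y$. Thus $y$ is within $2\ell_j$ of an end of the arc of $J$.

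A visited copy has level less than $j$, so it has at most $a/s_{j-1}$ own tasks. For each visited copy, these points $y$ therefore have measure at most $4\ell_j\,a/s_{j-1}=4a\varepsilon$. Consequently,

$$0\le1-|X'_\Pi|\le\nu(\Pi)+\varepsilon+4a(k+1)\varepsilon. \tag{6}$$

Consider an edge $e=(v,w)$. Let $W_v$ and $W_w$ be the arcs of its walls, and let $\xi_e$ be the sum of $1-|X'_\Pi|$ over its $ka$ packs.

The sets $X'_\Pi$ of these packs are pairwise disjoint. Indeed, two packs of the same level share a home copy, and otherwise one pack visits the home of the other. All these sets avoid $W_v\cap W_w$, and all but three avoid $W_v\cup W_w$. Since $T=b+ka-1$,

$$|W_v\cap W_w|\le b-1+\xi_e,\qquad|W_v\cup W_w|\le b+2+\xi_e.$$

It follows that $1-\xi_e\le|W_w\setminus W_v|\le2+\xi_e$.

Let $x_v$ be the starting phase of $W_v$, and let $d_e$ be the distance between $x_v$ and $x_w$ on the circle. Both arcs have length $b$, so $|W_w\setminus W_v|=\min(d_e,b,T-b)$. Both $b$ and $T-b$ exceed 3. Hence, if $\xi_e<1$,

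$$1-\xi_e\le d_e\le2+\xi_e. \tag{7}$$

Now choose a uniform point $o$ on the circle, and give each vertex $v$ the color

$$\bigl\lfloor(x_v-o)\bmod T\bigr\rfloor\bmod3.$$

Suppose $\xi_e<1$. The short arc between $x_v$ and $x_w$ contains $o$ with probability at most $3/T$. If it does not, the two floors differ by the number of points of $o+\mathbb Z$ on that arc. This number is $\lfloor d_e\rfloor$ or $\lceil d_e\rceil$, and its unconditional mean is $d_e$. By (7), it equals 0 or 3 with probability at most $\xi_e$.

So $e$ is monochromatic with probability at most $3/T+\xi_e$. This bound is trivial when $\xi_e\ge1$. Since $G$ is bad, $\psi|E|\le\sum_e(3/T+\xi_e)$, and (6) completes the proof. ∎

*Proof of Theorem 2.* If $G$ is 3-colorable, Lemma 2 gives (i). Let $G$ be bad. Average Lemma 4 over the steps of a round. Lemma 3, inequality (4) and $3/T\le\psi/3$ give

$$\sum_\Pi\beta(\Pi)\ge\psi|E|/3.$$

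By (5), the total sojourn in each round is at least $\varepsilon\psi R|E|/3$. There are $R^k/H$ rounds, so (2), applied to the chains of the packs, yields

$$T\,(D_{sum}+\mu)\ \ge\ \frac{\varepsilon\psi|E|\,R^{k+1}}{3H}.$$

Over all its blocks, a pack has at most $QR^k/\varepsilon$ chains. There are at most $|V|R^k\le|E|R^k$ walls. Thus $\mu\le2kaQ|E|R^k/\varepsilon$, and

$$\frac{D_{sum}}\mu+1\ \ge\ \frac{\varepsilon^2\psi}{6kaQHT}\,R.$$

Since $R\ge n^{1/k}/2$, this gives (ii) for suitable $\gamma$ and $n_0$. Taking $G=K_6$ proves the last statement of the theorem. ∎

**Corollary 1.** *Assume P ≠ NP, and consider the instances of Theorem 2 with $n$ unrestricted. No polynomial-time algorithm has ratio $o(n^{1/k})$ or $o\bigl((p^{\max}/p^{\min})^{1/k}\bigr)$ on them.*

*Proof.* For a sufficiently large fixed $n$, such an algorithm returns $D_{\max}<\gamma n^{1/k}$ in case (i). This is impossible in case (ii). ∎

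In particular, unless P = NP, an extension of the offset guarantee of [1] to instances without a bottleneck cannot be sublinear in $p^{\max}/p^{\min}$. This holds for one period at any $U>1/2$, and for two periods at any $U>0$.

## 4. Solution Approach and Algorithms

In this section all chains have period $T$. Routes are arbitrary and may revisit resources. We cut the chains into pieces, fit all pieces into one period, and let each chain advance by one piece per period.

### 4.1. Cutting and Balancing

Put $K=\lceil n^{1/k}\rceil$. Give a task of length $p$ the *weight* $p+T/n$, so chain $c$ weighs at most $P^c+T$. A *segment* is a nonempty run of consecutive tasks of a chain.

To *cut a segment at threshold* $\theta$, repeatedly remove its longest prefix of weight at most $\theta$, or its first task if that task alone is heavier. Every resulting piece is a single task or weighs at most $\theta$. Two consecutive pieces together weigh more than $\theta$. A segment of weight at most $W$ therefore yields at most $2W/\theta+1$ pieces.

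The following lemma is a standard form of iterated rounding [13, 14]. We include its short proof.

**Lemma 5.** *Suppose each of finitely many items has $F$ options, each a nonnegative rational vector with coordinate sum at most $W$. In polynomial time, one can select one option per item so that every coordinate of the sum exceeds its mean under uniform selection by at most $2W$.*

*Proof.* Give each option a variable, initially $1/F$. Variables are frozen once they equal 0 or 1. Call a coordinate *active* if its coefficients on the fractional variables sum to more than $2W$.

If $N>0$ variables are fractional, fewer than $N/2$ coordinates are active, and at most $N/2$ items have fractional variables. Require that the variables of each item sum to one and that each active coordinate keeps its value. These are fewer than $N$ equations on $[0,1]^N$. Moving to a vertex of this polytope freezes another variable, and we repeat.

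A coordinate keeps its initial value while it is active. Once inactive, it stays inactive and can grow by at most $2W$ in total. ∎

### 4.2. Scheduling Short Segments

Fix an integer $z\ge1$. Define $\sigma_0=\kappa_0=0$ and

$$\sigma_j=\Bigl(1+\frac1z\Bigr)(1+\sigma_{j-1}),\qquad\kappa_j=2(z+1)(2+2\sigma_{j-1}+\kappa_{j-1}).$$

For fixed $j$, we have $\sigma_j\to j$ as $z\to\infty$.

**Lemma 6.** *Consider disjoint segments, each of weight at most $W\le K^jT/n$, which together put at most $L$ units of work on each resource. They can be executed once, with integer start times and respecting the order inside each segment, within time*

$$\sigma_jL+\kappa_jKW.$$

*For fixed $j$ and $z$, such a schedule can be computed in polynomial time.*

*Proof.* We use induction on $j$. Every task weighs more than $T/n$, so for $j=0$ there are no segments.

Let $j\ge1$. Cut each segment at threshold $W/K$ into at most $2K+1$ pieces. Put $F=2zK$ and create $F+2K$ *frames*. Option $f\in\{1,\dots,F\}$ of a segment sends its $i$-th piece to frame $f+i-1$. The vector of this option records the work sent to each pair of a frame and a resource.

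A task reaches a given frame under at most one option, so every coordinate has mean at most $L/F$. By Lemma 5, we can select options so that each frame puts at most

$$L'=L/F+2W$$

units of work on each resource.

Execute the frames one after another. The pieces of a frame come from different segments, so no order is required among them. First run its single-task pieces, in time at most $L'$. Its other pieces weigh at most $W/K$, so by induction they need time at most $\sigma_{j-1}L'+\kappa_{j-1}W$. The total time is at most

$$2(z+1)K\Bigl[(1+\sigma_{j-1})\Bigl(\frac L{2zK}+2W\Bigr)+\kappa_{j-1}W\Bigr]=\sigma_jL+\kappa_jKW.$$

We concatenate the partial schedules using their actual lengths, which are integers. At each depth of the recursion, the nonempty subproblems have disjoint task sets, so the running time is polynomial. ∎

### 4.3. Building the Periodic Schedule

**Theorem 3.** *Fix an integer $k\ge1$ and $0<U<1/k$, or $k=U=1$. There are a constant $C$ and a deterministic polynomial-time algorithm that, for every single-period instance of utilization at most $U$, returns a feasible schedule with*

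$$D^c+1\le C\,n^{1/k}\,\lceil P^c/T\rceil\qquad\text{for every chain }c.$$

*In particular, the algorithm has ratio $Cn^{1/k}$.*

*Proof.* Choose $z$, and then an integer $\Gamma\ge1$, such that

$$(1+\sigma_{k-1})U+\kappa_{k-1}/\Gamma\le1.$$

This is possible when $kU<1$, and it holds trivially for $k=1$.

Put $W=T/(\Gamma K)$. Since $K^k\ge n$, we have $W\le K^{k-1}T/n$. Cut every chain at threshold $W$, and for now ignore the order between pieces.

Run all single-task pieces first, in time at most $UT$. Then run the other pieces by Lemma 6, with $j=k-1$ and $L=UT$. All pieces finish by

$$(1+\sigma_{k-1})UT+\kappa_{k-1}T/\Gamma\le T.$$

Now delay the $i$-th piece of each chain by $(i-1)T$. This restores the precedence constraints and leaves all arcs unchanged, so the schedule is feasible by Lemma 1. The value $D^c+1$ is at most the number of pieces of $c$, which is at most

$$2\Gamma K\,(P^c/T+1)+1\ \le\ 10\,\Gamma\,n^{1/k}\,\lceil P^c/T\rceil.$$

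The ratio follows because every feasible schedule has $D^c+1\ge\lceil P^c/T\rceil$. ∎

**Corollary 2.** *Fix $U\in(0,1]\setminus\{1/2,1/3,\dots\}$, and consider single-period instances of utilization at most $U$ with at most $n$ tasks per chain. The largest value of $D_{\max}(opt)$ over light instances is*

$$\Theta\bigl(n^{1/\lfloor1/U\rfloor}\bigr).$$

*Unless P = NP, the best ratio of a polynomial-time algorithm has the same order. With two harmonic periods and any fixed $U\in(0,1]$, the largest value of $D_{\max}(opt)$ over feasible light instances is $\Theta(n)$.*

*Proof.* For one period, apply Theorems 1 to 3 with $k=\lfloor1/U\rfloor$. For two periods, combine Theorem 2(b) with (1). ∎

## 5. Conclusion

For light single-period instances, spare capacity lowers the worst-case degeneracy in discrete steps. The order is $n$ above 50% utilization, $\sqrt n$ strictly between one third and one half, $n^{1/3}$ strictly between one quarter and one third, and so on. With a second harmonic period, the order is $n$ at every utilization. Hence no fixed utilization cap, by itself, gives a constant or polylogarithmic guarantee.

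These results are asymptotic in the route length, and the constants in Theorem 2 are very large. They limit the guarantees that can be proved, but they do not predict the behavior of heuristics on short routes.

Two questions remain open. At exactly $U=1/k$ with $k\ge2$, our single-period bounds are $\Omega(n^{1/k})$ and $O(n^{1/(k-1)})$, and they do not match. Also, for small $U$ our two-period construction uses walls almost as long as the least period. We have not determined the worst case for several periods when all tasks are much shorter than that period.

## List of Main Symbols

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\mu$ | number of chains | $n$ | bound on tasks per chain |
| $T^c$ | period of chain $c$ | $T$ | least period |
| $P^c$ | total work of chain $c$ | $U$ | utilization bound |
| $S^c$ | latency of chain $c$ | $D^c$ | degeneracy of chain $c$ |
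| $\Delta^c(r)$ | sojourn in round $r$ | $R$ | scale ratio between levels |
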